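\documentclass[10pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\Win}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\DPP}{\mathrm{DPP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title[A Sharp Thinning Threshold for the Fourier DPP]{A Sharp Thinning Threshold for the\\ Fourier Determinantal Point Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

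\begin{document}

\begin{abstract}
A projection Determinantal Point Process (DPP) of size $m$ can be obtained by thinning $O(m\log m)$ points drawn i.i.d.\ from its leverage scores. Barthelm\'e, Tremblay and Amblard showed, using stratified sampling as an example, that this order cannot be lowered in general. We determine how far it can be lowered for the Fourier DPP, that is, for the eigenvalues of a Haar unitary matrix. There is a sharp threshold at
\[ \frac{\pi}{\sqrt8}\;m\sqrt{\log m} \]
points. With $\kappa m\sqrt{\log m}$ points, the smallest possible failure probability tends to $1$ if $\kappa<\pi/\sqrt8$, and equals $m^{1-8\kappa^2/\pi^2+o(1)}$ otherwise. At this precision, the only obstruction to thinning is the largest gap of the i.i.d.\ sample. The threshold is the same for the discrete Fourier DPP on $n\gg m^{3/2}$ items.
\end{abstract}

\maketitle

Fast exact samplers for Determinantal Point Processes often draw a pool of independent points and then discard most of them. Barthelm\'e, Tremblay and Amblard~\cite{BTA} proved that, for a projection DPP of size $m$, a pool of $2m\log m+3m\log(1/\delta)$ points drawn from the leverage scores contains a realisation of the DPP with probability $1-\delta$. They interpret this as a bound on how repulsive a DPP can be. They also proved that the order $m\log m$ is needed when the DPP picks one point in each of $m$ fixed strata.

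That example has a block-diagonal kernel, and it leaves open the size of the pool needed for other DPPs. The accept-reject sampler gives no clue, since its number of proposals has the same law for all kernels of rank $m$. In this paper we answer the question, leading constant included, for the DPP spanned by $m$ consecutive Fourier modes, also known as the circular unitary ensemble. Its leverage scores are uniform. Let $\delta_m(N)$ be the smallest failure probability achievable with $N$ i.i.d.\ uniform points (Definition~\ref{def:fail}). We prove that, for fixed $\kappa>0$ and $N=\lceil\kappa m\sqrt{\log m}\rceil$,
\begin{equation}\label{eq:main}
\delta_m(N)=\begin{cases}1-o(1)&\text{if }\kappa<\pi/\sqrt8,\\[2pt] m^{1-8\kappa^2/\pi^2+o(1)}&\text{if }\kappa\geq\pi/\sqrt8.\end{cases}
\end{equation}
Thus, for a target failure probability $\delta$ that is constant or a negative power of $m$, the optimal pool size is $(\pi/\sqrt8+o(1))\,m\sqrt{\log(m/\delta)}$.

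The constant has a simple origin. Scale the circle so that the DPP has density $1$ and the pool has density $\lambda$. An arc of length $a$ is empty with probability about $e^{-\lambda a}$ for the pool, and about $e^{-\pi^2a^2/8}$ for the DPP. Beyond $a=8\lambda/\pi^2$, the pool has holes that the DPP cannot match, and this gives the lower bound in~\eqref{eq:main}. The work lies in showing that nothing else goes wrong. It has three parts:
\begin{enumerate}
\item \emph{(pools without large holes)} A stratified pool of density $\eps\sqrt{\log m}$ contains the DPP, however small $\eps$ is. Here we replace most rejection steps by an exact selection from a batch of fixed size.
\item \emph{(repairing a hole)} If the pool is sparse on a set of length $a$, of any shape, the points of the DPP can be moved onto the pool at a likelihood cost of about $e^{\pi^2a^2/8}$.
\item \emph{(removing the bias)} As long as $a<8\lambda/\pi^2$, repairs are rare enough that their bias can be cancelled exactly, by choosing between two samples whenever no repair is needed.
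\end{enumerate}

\emph{Organisation of the paper.} Section~\ref{sec:background} contains definitions, standard estimates and earlier work. Section~\ref{sec:strat} deals with stratified pools, and Section~\ref{sec:iid} proves the upper bound in~\eqref{eq:main}. Section~\ref{sec:discussion} proves the lower bound, transfers the threshold to discrete ground sets and lists some open questions.

\section{Background and notation}\label{sec:background}

Throughout, $L=\sqrt{\log m}$ and $m$ is large. Constants and $o(\cdot)$ terms may depend on parameters that have been fixed, but never on the subspace, set or configuration under consideration. We write $|E|$ for Lebesgue measure and $\#X$ for cardinality.

\subsection{Projection DPPs on the circle}

Let $\T=\mathbb R/m\mathbb Z$ and $e_j(x)=\exp(2\pi \mathrm{i}jx/m)$. Let $H[a,b]$ be the span of the $e_j$ with $a\leq j\leq b$, with the norm of $L^2(\T)$. On $r$-point subsets of $\T$ we use the measure $dX=dx_1\cdots dx_r/r!$.

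\begin{definition}[Projection DPP]
Let $V$ have orthonormal basis $f_1,\dots,f_r$. We write $\X\sim\DPP(V)$ if $\X$ has density
\[ p_V(\{x_1,\dots,x_r\})=\left|\det\left(f_i(x_j)\right)\right|^2 . \]
The Fourier DPP is $\DPP(H[0,m-1])$.
\end{definition}

We shall use the chain rule of~\cite{HKPV}. Given $x_1,\dots,x_{t-1}$, let $V_t$ be the subspace of $V$ vanishing at these points, and let $\rho_t(x)$ be the maximum of $|f(x)|^2$ over the unit ball of $V_t$. This is also the sum of $|f(x)|^2$ over an orthonormal basis of $V_t$. Drawing $x_t$ with density $\rho_t/(r-t+1)$, for $t=1,\dots,r$, produces $\DPP(V)$. The $j$-point correlation function is $\rho_1(x_1)\cdots\rho_j(x_j)$.

In Sections~\ref{sec:background}--\ref{sec:iid}, all subspaces lie in $\B=H[-2m,2m]$. Let $f\in\B$, and let $P$ be the algebraic polynomial of degree less than $j$ that interpolates $f$ at $j$ points of an interval $I$. The Cauchy--Schwarz inequality, and Bernstein's inequality $\|f^{(j)}\|_\infty\leq(4\pi)^j\norm f_\infty$, give
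\begin{equation}\label{eq:bernstein}
\norm f_\infty^2\leq5\norm f^2,\qquad \sup_I|f-P|\leq\frac{(4\pi|I|)^j}{j!}\norm f_\infty .
\end{equation}
In particular $\rho_t\leq5$ and $p_V\leq5^{\dim V}$.

\subsection{Thinning}

\begin{definition}[Optimal failure probability]\label{def:fail}
Let $\X$ be the Fourier DPP, and let $\Y$ consist of $N$ i.i.d.\ uniform points of $\T$. Then $\delta_m(N)$ is the infimum of $\PP(\X\not\subseteq\Y)$ over all couplings of $\X$ and $\Y$.
\end{definition}

Equivalently, $\delta_m(N)$ is the smallest total variation distance between the DPP and the output of a randomised algorithm that reads $\Y$ and returns a subset of it.

\subsection{Three estimates}

The following lemmas are tools, and we claim no novelty for them. The first bounds overcrowding.

\begin{lemma}\label{lem:crowd}
Let $V\subseteq\B$ and $\X\sim\DPP(V)$. For every arc $I$ and integer $r\geq70|I|$,
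\[ \PP\big(\#(\X\cap I)\geq r\big)\leq e^{5|I|}\left(70|I|/r\right)^{r(r-1)/2}. \]
\end{lemma}

\begin{proof}
The probability is at most $\frac1{r!}\int_{I^r}\rho_1(x_1)\cdots\rho_r(x_r)$. By~\eqref{eq:bernstein} with $P=0$, we have $\rho_{j+1}\leq5(4\pi e|I|/j)^{2j}$ on $I$. This is at most $5(70|I|/r)^r$ for the $\lfloor r/2\rfloor$ indices $r/2\leq j<r$. Bound the other factors by $5$, and use $(5|I|)^r/r!\leq e^{5|I|}$.
\end{proof}

The second is a Remez-type inequality.

\begin{lemma}\label{lem:remez}
Let $F$ be entire, with $|F(z)|\leq e^{30|\operatorname{Im}z|}$ and $|F(x_0)|\geq1/16$ at some real $x_0$. Let $I\ni x_0$ be an interval with $|I|\geq1$. For all measurable $E\subseteq I$,
\[ \int_E|F|\geq\left(\frac{|E|}{2|I|}\right)^{C_0|I|}, \]
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Lemma~1 of Kovrijkine~\cite{Kov} states the following. If $\phi$ is analytic on $\{|z|<5\}$, $|\phi(0)|\geq1$, and $E'$ is a subset of positive measure of a unit interval $I'\ni0$, then
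\[ \sup_{I'}|\phi|\leq(C/|E'|)^{\log_2\max_{|z|\leq4}|\phi|}\,\sup_{E'}|\phi| . \]
Take $\phi(z)=F(x_0+|I|z)/F(x_0)$, for which the exponent is $O(|I|)$, and take for $E'$ the rescaled half of $E$ on which $|F|$ is smallest. On the other half of $E$ we get $|F|\geq\frac1{16}(|E|/2C|I|)^{O(|I|)}$. Integrate over that half. The constants can be absorbed in $C_0$, because $|E|/2|I|\leq1/2$.
\end{proof}

The third concerns holes. By~\cite[Eq.~(12)]{DIKZ}, the probability that a Haar unitary matrix of size $r$ has no eigenvalue in a given arc of angle $2\alpha$ has logarithm
\[ r^2\log\cos(\alpha/2)-\tfrac14\log\big(r\sin(\alpha/2)\big)+O(1), \]
uniformly for $C/r\leq\alpha\leq\pi/2$, with $C$ a large constant. Hence, if $r=m+O(m/L)$, $\X\sim\DPP(H[0,r-1])$ and $I$ is an arc of length $O(L)$,
\begin{equation}\label{eq:gap}
\PP(\X\cap I=\emptyset)=\exp\left(-\pi^2|I|^2/8+o(L^2)\right).
\end{equation}
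Arcs of bounded length are covered by monotonicity. We need the lower bound for sets of any shape. The proof uses the classical fact, known as L\"owner's lemma, that an inner function fixing $0$ preserves arc length.

\begin{lemma}\label{lem:hole}
Let $V\subseteq H[-2m/L,m+2m/L]$, and let $A$ be a finite union of arcs with $|A|=O(L)$. In an orthonormal basis of $V$, the Hermitian form $f\mapsto\int_{\T\setminus A}|f|^2$ has determinant at least $\exp(-\pi^2|A|^2/8-o(L^2))$.
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, the determinant is the probability that $\DPP(V)$ avoids $A$. The form lies between $0$ and the identity, so by Fischer's inequality enlarging $V$ can only decrease the determinant. After a shift of frequencies we may therefore take $V=H[0,r-1]$ with $r=m+O(m/L)$. By~\eqref{eq:gap}, it suffices to show that the determinant does not increase when $A$ is replaced by an arc $I$ of the same length, which we assume positive.

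Identify $\T$ with the unit circle, with uniform probability measure $\sigma$. Applying Gram--Schmidt to the monomials, and then reversing coefficients, shows that the determinant is $\prod_{j<r}d_j(A)$, where
\[ d_j(A)=\min\Big\{\int_{A^c}|P|^2d\sigma:\ \deg P\leq j,\ P(0)=1\Big\}. \]
The function $h_A(z)=\int_A\frac{\zeta+z}{\zeta-z}\,d\sigma(\zeta)$ maps the unit disc into the strip $0<\operatorname{Re}w<1$. It satisfies $h_A(0)=\sigma(A)$, and has almost everywhere a finite boundary value with real part $1_A$. For the arc, $h_I$ is a conformal bijection onto the strip. So $\psi=h_I^{-1}\circ h_A$ satisfies $\psi(0)=0$, and almost everywhere on the circle $|\psi|=1$ and $1_I\circ\psi=1_A$. Since $\int\psi^i d\sigma=0$ for all $i\geq1$, the map $\psi$ preserves $\sigma$.

Let $P$ attain $d_j(A)$, and write its conditional expectation given $\psi$ as $\tilde P\circ\psi$. The $i$-th Fourier coefficient of $\tilde P$ is $\int P\bar\psi^{\,i}d\sigma$. It equals $1$ for $i=0$, and vanishes for $i<0$. It also vanishes for $i>j$, since $\psi^i$ has a zero of order at least $i$ at the origin. Jensen's inequality now gives $d_j(A)\geq\int_{I^c}|\tilde P|^2d\sigma\geq d_j(I)$.
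\end{proof}

\subsection{State-of-the-art}

Derezi\'nski, Calandriello and Valko~\cite{DCV} sample a DPP from an intermediate pool of size $O(m^2)$. Running the chain rule with rejection sampling~\cite{LMR,DCMW,BTA} uses $O(m\log m)$ proposals; the formulation as a thinning problem and the worst-case lower bound are those of~\cite{BTA}. For the Fourier basis, Lavancier and Rubak~\cite{LR} make the rejection test cheaper, without reducing the number of proposals. The approximate sampler of~\cite{ALV} uses several successive pools of nearly linear size. We know of no published bound below $m\log m$ for the Fourier DPP.

Another line of work asks for containment in an independent sample with probability one. Lyons and Steif~\cite{LS} determine when this is possible for stationary DPPs on $\mathbb Z^d$, and Launay, Galerne and Desolneux~\cite{LGD} base a sampler on such a domination. For non-zero stationary projection kernels, the criterion of~\cite{LS} only allows the sample that contains every site.

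Finally, Ben Arous and Bourgade~\cite{BB} showed that the largest gap of the Fourier DPP is asymptotic to $\sqrt{8\log m}/\pi$ in our units. Our lower bound is a short consequence of the gap asymptotics behind their result. The contribution of this paper is the matching construction.

\section{Thinning a stratified pool}\label{sec:strat}

For a constant $\gamma>0$, cut $\T$ into $\lceil m/\gamma L\rceil$ equal arcs, called \emph{boxes}, of length $\ell\sim\gamma L$. Let $J_b$ be the union of box $b$ and its two neighbours. The number of proposals in rejection sampling has a geometric tail, which is too heavy when there are $m$ places to be unlucky. We therefore implement most of the chain rule with batches of fixed size.

\subsection{One step of the chain rule}

Let $\rho=\rho_t\not\equiv0$ be one of the functions in the chain rule for a subspace of $\B$. Let $w$ be the probability density on $\T$ proportional to $(1+|x|)^{-4}$, where $|x|$ is the distance to $0$, and set $w_b=1_b*w$. With $\theta=\int_{|x|\geq\ell}w=O(\ell^{-3})$, we have
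\begin{equation}\label{eq:partition}
\sum_bw_b=1,\qquad w_b(y)\leq(1+|x-y|)^4w_b(x),\qquad\sum_{b:\,x\notin J_b}w_b(x)\leq\theta .
\end{equation}
Let $x_b$ maximise $\rho w_b$ over $\T$. Call $b$ \emph{active} if $x_b\in J_b$, and in that case set $g_b=\rho w_b1_{J_b}$. If $b$ is not active, then $\rho w_b\leq5\theta$ everywhere. Each point lies in three of the $J_b$, so
\begin{equation}\label{eq:split}
\rho=\sum_{b\text{ active}}g_b+g_0,\qquad0\leq g_0\leq20\theta .
\end{equation}

\begin{lemma}\label{lem:batch}
There is an absolute constant $C_1$ with the following property. Let $b$ be active, and draw a batch of $\lceil C_1\ell\rceil$ independent uniform points in each of the three boxes of $J_b$. One can select a point of the batch whose density is exactly $g_b/\int g_b$.
\end{lemma}

\begin{proof}
Let $g=\rho w_b/(\rho w_b)(x_b)$, viewed as a periodic function on $\mathbb R$, and let
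\[ F(z)=\frac{\rho(z)}{16\rho(x_b)}\left(\frac{\sin(z-x_b)}{z-x_b}\right)^4 . \]
Since $|\sin u/u|\leq2/(1+|u|)$, Eq.~\eqref{eq:partition} gives $0\leq F\leq g\leq1$ on $\mathbb R$. The function $F$ has exponential type at most $8\pi+4<30$, so $|F(z)|\leq e^{30|\operatorname{Im}z|}$ by the Phragm\'en--Lindel\"of principle. Thus Lemma~\ref{lem:remez} applies with $x_0=x_b$. Writing $J=J_b$, we claim that for all measurable $E\subseteq J$,
\begin{equation}\label{eq:hall}
\frac{\int_Eg}{\int_Jg}\geq\left(\frac{|E|}{|J|}\right)^{C_1|J|}.
\end{equation}
If $|E|\leq|J|/2$, this follows from Lemma~\ref{lem:remez} with $I=J$, as $\int_Jg\leq|J|$. Otherwise let $a=|J\setminus E|$, and choose an interval $I\subseteq J$ of length $\max(1,2a)$ that contains $x_b$. The set $E$ fills at least half of $I$, so $\int_Eg\geq4^{-C_0\max(1,2a)}$. For $C_1$ large enough,
\[ \frac{\int_Jg}{\int_Eg}\leq1+a\,4^{C_0\max(1,2a)}\leq e^{C_1a}\leq\left(1-\frac a{|J|}\right)^{-C_1|J|}, \]
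which proves~\eqref{eq:hall}.

By the inequality of arithmetic and geometric means, the probability that the whole batch lies in $E$ is at most the right-hand side of~\eqref{eq:hall}. Passing to complements, the batch meets any set $U\subseteq J$ with probability at least $\int_Ug/\int_Jg$. By Strassen's theorem~\cite[Thm.~11]{Str}, this is exactly the condition for a coupling in which a point of density $g1_J/\int_Jg$ belongs to the batch almost surely.\footnote{Such a coupling is an optimal plan for the continuous cost ``distance from the point to the batch''. It can therefore be chosen measurably in $g_b$~\cite[Cor.~5.22]{Vil}.}
\end{proof}

\subsection{The full sampler}

Give each box an infinite sequence of i.i.d.\ uniform points, each of which is read at most once. We run the chain rule in continuous time. Given the current $\rho$ and its decomposition~\eqref{eq:split}, two kinds of events occur:
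\begin{enumerate}
\item For each active $b$, at rate $\int g_b$, read a batch from $J_b$ and add the point selected by Lemma~\ref{lem:batch}.
\item For each box, at rate $20\theta\ell$, read one point $x$ from it, and add $x$ with probability $g_0(x)/20\theta$.
\end{enumerate}
After each addition, $\rho$ is updated. Points are added at $x$ at rate $\rho(x)$, so the output is exactly $\DPP(V)$. Counting the points read gives the following.

\begin{proposition}\label{prop:strat}
For all $\eps',B>0$ there is $\gamma>0$ such that the following holds for large $m$. Let $\Z$ consist of $k=\lfloor\eps'L\ell\rfloor$ independent uniform points in each box. For every $V\subseteq\B$, there is a coupling with $\X\sim\DPP(V)$ such that, with probability at least $1-m^{-B}$, we have $\X\subseteq\Z$ and no box holds more than $L$ points of $\X$.
\end{proposition}

\begin{proof}
Let $\Z$ consist of the first $k$ terms of each sequence. We show that, with the stated probability, each kind of event reads at most $k/2$ points from each box.

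An event of the first kind that reads from box $b$ adds a point to the five boxes centred at $b$. Let $c=\min(1,\eps'/3C_1)$. By Lemma~\ref{lem:crowd}, for small $\gamma$, these five boxes receive $\lfloor cL\rfloor$ points or more with probability at most
\[ m^{-\frac{c^2}2\log\frac c{350\gamma}+o(1)}\leq m^{-B-2}. \]
Otherwise $b$ holds at most $L$ points of $\X$, and these events read at most $cL\lceil C_1\ell\rceil\leq k/2$ points from $b$.

When $j$ points remain to be drawn, the next one is added at rate $j$. The total duration is therefore distributed as the maximum of $\dim V\leq5m$ standard exponential variables. It exceeds $(B+2)L^2$ with probability at most $5m^{-B-1}$. Up to that time, the number of events of the second kind in $b$ is dominated by a Poisson variable of mean $20\theta\ell(B+2)L^2=O(1)$. Since $k$ is of order $\log m$, this variable exceeds $k/2$ with probability smaller than any power of $m$. A union bound over the boxes finishes the proof.
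\end{proof}

\section{Thinning an i.i.d.\ pool}\label{sec:iid}

Fix $\kappa>0$ and $\eps\in(0,1/10)$, and set
\[ \lambda=(1-\eps)\kappa L,\qquad a_*=(1-5\eps)\frac{8\lambda}{\pi^2},\qquad B=\frac{8\kappa^2}{\pi^2}+2 . \]
Take $\gamma$, $\ell$ and $k$ from Proposition~\ref{prop:strat}, applied with $\eps'=\eps^2(1-\eps)\kappa/3$. Then $3k\leq\eps^2\lambda\ell$, and $\lambda\ell$ is asymptotic to a positive multiple of $\log m$.

We work with a Poisson process $\Y$ of intensity $\lambda$, built as follows. Each box $b$ has an infinite i.i.d.\ uniform sequence and an independent Poisson variable $N_b$ of mean $\lambda\ell$, and $\Y$ consists of the first $N_b$ terms of each sequence. The first three blocks of $k$ terms define three stratified pools $\Z_1,\Z_2,\Z_3$. The terms with index in $(3k,N_b]$ form the \emph{reserve} $\Res\subseteq\Y$. A box is \emph{poor} if $N_b<3k$. Outside the poor boxes, the $\Z_i$ are contained in $\Y$. They are independent of each other, and of the counts and the reserve.

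\subsection{Marks and windows}

We need to know roughly where the poor boxes are, while keeping each of them unlikely. To this end, \emph{mark} a box if it is poor, or if an independent coin with success probability $e^{-\eps\lambda\ell}$ succeeds.

Let $E$ be a subset of a box $b$, and let $u=|E|/\ell$ and $v=(1-\eps)u$. By convexity, $-\log(1-v)\leq u\log(1/\eps)$, so
\[ \PP(\Res\cap E=\emptyset)\leq\E\,(1-v)^{N_b-3k}=e^{-\lambda\ell v}(1-v)^{-3k}\leq e^{-(1-2\eps)\lambda|E|}. \]
In particular, $b$ is poor with probability at most $e^{-(1-2\eps)\lambda\ell}$. A poor box has no reserve, so conditioning on $b$ being unmarked can only decrease $\PP(\Res\cap E=\emptyset)$. Conditioning on $b$ being marked adds at most $\PP(b\text{ is poor})\,e^{\eps\lambda\ell}$ to it. In both cases,
\begin{equation}\label{eq:void}
\PP(\Res\cap E=\emptyset\mid\text{marks})\leq2e^{-(1-3\eps)\lambda|E|}.
\end{equation}

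Let $D=L^4$. Link two marked boxes if they are within distance $5D$, and call the connected components \emph{clusters}. Boxes are marked independently, with probability at most $2e^{-\eps\lambda\ell}$. Hence some cluster has more than $q$ boxes with probability at most $m\,O(D)^q(2e^{-\eps\lambda\ell})^{q+1}$. Fix $q$ so that this is at most $m^{-B}$. \emph{From now on we condition on the marks, and assume that no cluster has more than $q$ boxes.} Distinct boxes remain independent.

We identify a cluster with the union $\Sigma$ of its boxes. Its \emph{window} $\Win$ is the union of the boxes within distance $2D$ of $\Sigma$. Windows are disjoint and have length $O(L^4)$.

Each window carries a cutoff function with few frequencies. Let $s=\lceil L^2\rceil$, $d=\lfloor m/2sL\rfloor$ and $\Delta=\frac1{2d+1}\sum_{|j|\leq d}e_j$. Then $\Delta(0)=1$ and $|\Delta(x)|\leq L^3/|x|$, and $\int\Delta^{2s}\geq1/5$ by~\eqref{eq:bernstein}. The probability density proportional to $\Delta^{2s}$ thus has mass at most $5mL^{-2s}\leq\eta$ outside $[-D,D]$, where $\eta=m^{-\log L}$. Let $\chi$ be its convolution with the indicator of the $D$-neighbourhood of $\Sigma$. Then
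\begin{equation}\label{eq:cutoff}
\chi\in H[-m/L,m/L],\qquad \chi\geq1-\eta\text{ on }\Sigma,\qquad\chi\leq\eta\text{ outside }\Win .
\end{equation}
The cutoffs of the different windows are non-negative and sum to at most $1$.

We now measure how sparse the reserve is in a window. Cut each box into $\lceil\ell\rceil$ equal \emph{cells}, whose length is in $[1/2,1]$, and each cell into $M=\lfloor L/\sqrt{\log L}\rfloor$ equal subcells. A cell is \emph{sparse} if fewer than $\eps M$ of its subcells meet $\Res$. Let $A$ be the union of the sparse cells of $\Win$.

If $|A|\geq a$, then $\Res$ avoids a union of subcells of length at least $(1-\eps)a$, taken from at most $2a+1$ cells. For $a\leq a_*$, there are at most $(2|\Win|2^M)^{2a+1}=e^{o(L^2)}$ such unions. Apply~\eqref{eq:void} in each of the at most $2a+1$ boxes involved. We obtain
\begin{equation}\label{eq:tail}
\PP(|A|\geq a)\leq\exp\left(-(1-4\eps)\lambda a+o(L^2)\right),\qquad0\leq a\leq a_* .
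\end{equation}

Call the window \emph{intact} if $|A|<\ell$. An intact window has no poor box. Call it \emph{repairable} if $\ell\leq|A|\leq a_*$ and $\#(\Res\cap\Win)\leq L^6$. The last inequality fails with probability smaller than any power of $m$. Indeed, a Poisson variable of mean $O(L^5)$ exceeds $L^6$ with probability at most $e^{-L^6}$, while the pattern of marks in $\Win$ has probability at least $m^{-O(1)}$. Consequently,
\begin{equation}\label{eq:neither}
\PP(\Win\text{ is neither intact nor repairable})\leq\exp\left(-(1-9\eps)\frac{8\lambda^2}{\pi^2}+o(L^2)\right).
\end{equation}

\subsection{Repairing a configuration}

Fix a window and a subspace $W\subseteq H[-m/L,m+m/L]$. If $p_W(X)>0$ and $x\in X$, let $f_x\in W$ be the function that equals $1$ at $x$ and $0$ on the rest of $X$. For $T\subseteq X$ and any set $T'$ of the same size, Cramer's rule gives
\begin{equation}\label{eq:cramer}
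\frac{p_W((X\setminus T)\cup T')}{p_W(X)}=\left|\det\big(f_x(y)\big)_{x\in T,\,y\in T'}\right|^2 .
\end{equation}
Call $X$ \emph{regular} if $p_W(X)>0$, no box holds more than $L$ of its points, and $\norm{f_x}^2\leq m^{B+3}$ for all $x\in X$. Using~\eqref{eq:cramer} with singletons, we have under $\DPP(W)$
\[ \E\sum_{x\in\X}\norm{f_x}^2\leq\iiint p_W(U\cup\{y\})\,dU\,dy\,dx=m\dim W . \]
By Markov's inequality and Proposition~\ref{prop:strat}, $\DPP(W)$ is thus regular with probability at least $1-2m^{-B}$.

\begin{lemma}\label{lem:repair}
Suppose that the window is repairable and that $X$ is regular. Then $X\cap\Sigma$ can be replaced by a subset of $\Res\cap\Win$ of the same size, so that the new configuration $X'$ satisfies
\[ p_W(X')\geq\exp\left(-\pi^2|A|^2/8-o(L^2)\right)p_W(X). \]
\end{lemma}

\begin{proof}
Let $T=X\cap\Sigma$ and $r=\#T\leq qL$. We may assume $r\geq1$. Consider the $r$-dimensional space
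\[ V=\operatorname{span}\{\chi f_x:x\in T\}\subseteq H[-2m/L,m+2m/L], \]
and on it the two Hermitian forms
\[ \mathcal I(g)=\int_{\T\setminus A}|g|^2,\qquad\mathcal S(g)=\sum_{y\in\Res\cap\Win}|g(y)|^2 . \]
We shall compare $\mathcal S$ with $\mathcal I$, whose determinant is controlled by Lemma~\ref{lem:hole}. Let $g=\chi f$ be a non-zero element of $V$, with $f=\sum_{x\in T}f(x)f_x$.

\emph{A lower bound on $\mathcal I$.} Apply Lemma~\ref{lem:remez} to the trigonometric polynomial $|g|^2/\norm g_\infty^2$, on an interval $I$ of length $2|A|+1$ around its maximum, with $E=I\setminus A$. This gives $\norm g_\infty^2\leq e^{O(L)}\mathcal I(g)$, and therefore
\begin{equation}\label{eq:lowI}
\norm g^2\leq\mathcal I(g)+|A|\norm g_\infty^2\leq e^{O(L)}\mathcal I(g).
\end{equation}

\emph{Outside the window.} On $T$ we have $|f|\leq2|g|\leq2\sqrt5\norm g$. Regularity then gives $\norm f^2\leq20r^2m^{B+3}\norm g^2$. By~\eqref{eq:cutoff},
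\[ \int_{\T\setminus\Win}|g|^2\leq\eta^2\norm f^2\leq\eta\norm g^2 . \]

\emph{On a cell that is not sparse.} Let $j=\lfloor\eps M/2\rfloor$. Using every other occupied subcell, we find reserve points $y_1<\dots<y_j$ in the cell, with consecutive ones at least a subcell apart. On the cell, the absolute values of their Lagrange polynomials sum to at most
\[ \sum_{i=1}^j\frac{M^{j-1}}{(i-1)!\,(j-i)!}=\frac{(2M)^{j-1}}{(j-1)!}\leq e^{2M}. \]
By~\eqref{eq:bernstein}, we have on the cell
\[ |g|\leq e^{2M}\max_i|g(y_i)|+\sqrt5\,\frac{(4\pi)^j}{j!}\norm g . \]

Now $j\log j\sim\frac\eps2L\sqrt{\log L}$. Summing over the $O(L^4)$ cells and adding the part outside the window, we get, for some $c>0$,
\[ \mathcal I(g)\leq2e^{4M}\mathcal S(g)+e^{-cL\sqrt{\log L}}\norm g^2 . \]
By~\eqref{eq:lowI}, the last term is at most $\mathcal I(g)/2$. Hence $\mathcal S\geq\frac14e^{-4M}\mathcal I$ on $V$. Since $rM=o(L^2)$, the Cauchy--Binet formula and Lemma~\ref{lem:hole} give
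\[ \sum_{T'\subseteq\Res\cap\Win,\ \#T'=r}p_V(T')=\det\mathcal S\geq\exp\left(-\pi^2|A|^2/8-o(L^2)\right). \]
The sum has at most $L^{6r}=e^{o(L^2)}$ terms, so its largest term $p_V(T')$ obeys the same bound. Finally, computing in the basis $(\chi f_x)$,
\[ \left|\det\big(f_x(y)\big)_{x\in T,\,y\in T'}\right|^2=\frac{p_V(T')}{p_V(T)}\cdot\frac{\prod_{x\in T}\chi(x)^2}{\prod_{y\in T'}\chi(y)^2}\geq20^{-r}p_V(T'), \]
and~\eqref{eq:cramer} concludes the proof.
\end{proof}

\subsection{Removing the bias}

A repaired configuration does not follow the law of the DPP. We compensate with the two-sample thinning rule of Dwivedi, Feldheim, Gurel-Gurevich and Ramdas~\cite{DFGR}. Let $\X_1,\X_2$ be independent with law $\mu$, and let $h$ be a probability density with respect to $\mu$ with values in $[1/2,3/2]$. Return $\X_1$ with probability $h(\X_1)-1/2$, and $\X_2$ otherwise. The result has law $(h-\frac12)\mu+\frac12\mu=h\mu$.

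\begin{proposition}\label{prop:window}
Let $W\subseteq H[-m/L,m+m/L]$. From the restrictions of $\Z_1$, $\Z_2$ and $\Res$ to a window $\Win$, and independent randomness, one can draw $\X$ with law exactly $\DPP(W)$ such that
\[ \PP(\X\cap\Win\not\subseteq\Y)\leq\exp\left(-(1-9\eps)\frac{8\lambda^2}{\pi^2}+o(L^2)\right). \]
\end{proposition}

\begin{proof}
Write $\mu=\DPP(W)$. Complete $\Z_1\cap\Win$ and $\Z_2\cap\Win$ to stratified pools on $\T$ with fresh points, and apply Proposition~\ref{prop:strat} to each. We obtain $\X_1,\X_2\sim\mu$, independent of each other and of $\Res$, with $\PP(\X_i\cap\Win\not\subseteq\Z_i)\leq m^{-B}$.

Let $\mathcal E$ be the event that the window is repairable and $\X_1$ is regular. On $\mathcal E$, let $\X_1'$ be the configuration given by Lemma~\ref{lem:repair}. Let $\nu$ be the sub-probability measure $\PP(\mathcal E,\ \X_1'\in\cdot\,)$. We claim that $\nu\leq\mu/4$.

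Let $F\geq0$ be a measurable function of configurations. Split a regular $X$ into $T=X\cap\Sigma$ and $U=X\setminus\Sigma$, so that $dX=dU\,dT$, and let $r=\#T\leq qL$. If the window is repairable, Lemma~\ref{lem:repair} gives
\begin{equation}\label{eq:load}
p_W(X)F(X')\leq e^{\pi^2|A|^2/8+o(L^2)}\sum_{T'\subseteq\Res\cap\Win,\ \#T'=r}(p_WF)(U\cup T').
\end{equation}
Condition on the number of reserve points in each subcell, which determines both $A$ and repairability. We integrate~\eqref{eq:load} over regular $X$ and over the positions of the reserve points, in three steps.
\begin{itemize}
\item The right-hand side does not depend on $T$, so integrating over $T$ costs a factor at most $|\Sigma|^r$.
\item The reserve points are independent and uniform in their subcells, which have length at least $1/2M$. The expectation of the sum is therefore at most $(2ML^6)^r\int_{T'\subseteq\Win}(p_WF)(U\cup T')\,dT'$.
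\item By regularity, $U\cup T'$ has at most $L^5$ points in $\Win$. It thus arises from at most $L^{5r}$ pairs $(U,T')$, and the integral over these pairs is at most $L^{5r}\int F\,d\mu$.
\end{itemize}
All these factors are $e^{o(L^2)}$. Summing over $r$, and then applying~\eqref{eq:tail} at the values $a=\ell,\ell+1,\dots$ not exceeding $a_*$, we find
\begin{align*}
\int F\,d\nu&\leq e^{o(L^2)}\,\E\left[1_{\ell\leq|A|\leq a_*}\,e^{\pi^2|A|^2/8}\right]\int F\,d\mu\\
&\leq e^{o(L^2)}\max_{\ell\leq a\leq a_*}e^{\pi^2a^2/8-(1-4\eps)\lambda a}\int F\,d\mu\;\leq\; e^{-\eps\lambda\ell+o(L^2)}\int F\,d\mu .
\end{align*}
The last step uses $\pi^2a_*/8=(1-5\eps)\lambda$; if $\ell>a_*$ then simply $\nu=0$. Since $\lambda\ell$ is of order $L^2$, the claim follows.

The probability measure $\mu'=(\mu-\nu)/(1-\PP(\mathcal E))$ therefore has density in $[3/4,4/3]$ with respect to $\mu$. Define $\X$ as follows:
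\begin{enumerate}
\item On $\mathcal E$, let $\X=\X_1'$.
\item If the window is intact, choose $\X\sim\mu'$ among $\X_1$ and $\X_2$ by the two-sample rule. This is legitimate because intactness is independent of $(\X_1,\X_2)$.
\item In all other cases, draw $\X\sim\mu'$ with fresh randomness.
\end{enumerate}
The law of $\X$ is $\nu+(1-\PP(\mathcal E))\mu'=\mu$.

Suppose that $\X_i\cap\Win\subseteq\Z_i$ for $i=1,2$. In case~(1), each point of $\X\cap\Win$ is either in $\Res$, or in $\Z_1$ and in an unmarked box, so it belongs to $\Y$. In case~(2), the window has no poor box, and again $\X\cap\Win\subseteq\Y$. The failure probability is thus at most that in~\eqref{eq:neither} plus $4m^{-B}$, and the latter term is negligible by the choice of $B$.
\end{proof}

\subsection{Joining the windows}

Let $V\subseteq H[0,m-1]$. Number the windows $\Win_1,\dots,\Win_K$, where $K\leq m$, and let $\chi_1,\dots,\chi_K$ be their cutoffs. Conditioning on all the points in a window would take us out of the class of subspaces treated above. We therefore reveal the points through the smooth functions
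\[ G_j=1-(1-\eta)(\chi_1+\dots+\chi_j)\in H[-m/L,m/L], \]
which satisfy $1=G_0\geq G_1\geq\dots\geq G_K>0$.

Consider the following partition of $\X\sim\DPP(V)$. Independently of the others, each point $x$ goes to $S_j$ with probability $G_{j-1}(x)^2-G_j(x)^2$, for $1\leq j\leq K$, and to $S_{K+1}$ with probability $G_K(x)^2$. By~\eqref{eq:cutoff}, the former probability is at most $2\eta$ outside $\Win_j$, and the latter is at most $4\eta^2$ on marked boxes. So, except with probability $O(m^2\eta)$,
\begin{equation}\label{eq:local}
S_j\subseteq\Win_j\text{ for all }j\leq K,\qquad S_{K+1}\text{ meets no marked box}.
\end{equation}

Given $S_1,\dots,S_{j-1}$, with union $S$, the set $U$ of remaining points has density proportional to $p_V(S\cup U)\prod_{x\in U}G_{j-1}(x)^2$. Its law is therefore $\DPP(W_j)$, where
\[ W_j=\{G_{j-1}f:\ f\in V,\ f=0\text{ on }S\}\subseteq H[-m/L,m+m/L]. \]
Moreover, for $j\leq K$, the set $S_j$ is obtained by keeping each $x\in U$ independently with probability $1-G_j(x)^2/G_{j-1}(x)^2$.

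We can now generate this partition from the pool. For $j=1,\dots,K$, draw a sample of $\DPP(W_j)$ by Proposition~\ref{prop:window} in the window $\Win_j$, extract $S_j$ from it, and discard the rest. Then draw $S_{K+1}\sim\DPP(W_{K+1})$ from $\Z_3$ by Proposition~\ref{prop:strat}. Each stage uses data independent of the earlier stages, so $(S_1,\dots,S_{K+1})$ has exactly the law described above. Collecting the failure probabilities yields our main result.

\begin{theorem}\label{thm:upper}
Fix $\kappa>0$ and let $N=\lceil\kappa m\sqrt{\log m}\rceil$. For every subspace $V\subseteq H[0,m-1]$, a sample of $\DPP(V)$ can be coupled with $N$ i.i.d.\ uniform points so that they contain it, except with probability at most $m^{1-8\kappa^2/\pi^2+o(1)}$. In particular,
\[ \delta_m(N)\leq m^{1-8\kappa^2/\pi^2+o(1)} . \]
\end{theorem}

\begin{proof}
Let $\X=S_1\cup\dots\cup S_{K+1}$ be generated as above. If some cluster has more than $q$ boxes, draw $\X$ independently of $\Y$ instead. In either case $\X\sim\DPP(V)$ given the marks. We have $\X\subseteq\Y$ as soon as no cluster is too large, \eqref{eq:local} holds, all $K$ applications of Proposition~\ref{prop:window} succeed, and $S_{K+1}\subseteq\Z_3$. Hence
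\[ \PP(\X\not\subseteq\Y)\leq2m^{-B}+O(m^2\eta)+m^{1-(1-9\eps)(1-\eps)^2\,8\kappa^2/\pi^2+o(1)} . \]
The process $\Y$ can be realised as an initial segment of an i.i.d.\ uniform sequence. Its size is Poisson with mean at most $(1-\eps)N$, so it exceeds $N$ with probability exponentially small in $m$. As $\eps$ is arbitrary, the theorem follows.
\end{proof}

\section{Discussion and perspectives}\label{sec:discussion}

Neither the constant nor the exponent in Theorem~\ref{thm:upper} can be improved. The next proposition completes the proof of~\eqref{eq:main}.

\begin{proposition}\label{prop:lower}
Let $N=\lceil\kappa m\sqrt{\log m}\rceil$. If $\kappa<\pi/\sqrt8$, then $\delta_m(N)\to1$. If $\kappa\geq\pi/\sqrt8$, then $\delta_m(N)\geq m^{1-8\kappa^2/\pi^2-o(1)}$.
\end{proposition}

\begin{proof}
Let $\X$ and $\Y$ be as in Definition~\ref{def:fail}. Fix $\alpha>0$, let $a=\alpha L$, and let $\mathcal G$ be the set of configurations that avoid some arc of length $a$. This set is closed under taking subsets, so in any coupling
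\[ \PP(\X\not\subseteq\Y)\geq\PP(\Y\in\mathcal G)-\PP(\X\in\mathcal G). \]
An arc of length $a$ contains an arc of length $a-1$ that starts at an integer. By~\eqref{eq:gap}, $\PP(\X\in\mathcal G)\leq m^{1-\pi^2\alpha^2/8+o(1)}$.

Among $\lfloor m/a\rfloor$ disjoint arcs of length $a$, the expected number avoided by $\Y$ is
\[ \xi=\lfloor m/a\rfloor(1-a/m)^N=m^{1-\kappa\alpha+o(1)} . \]
These events are pairwise negatively correlated, so the second moment inequality gives $\PP(\Y\in\mathcal G)\geq\xi/(1+\xi)$.

If $\kappa<\pi/\sqrt8$, take $\sqrt8/\pi<\alpha<1/\kappa$; the two probabilities then tend to $0$ and $1$ respectively. Otherwise take $\alpha>8\kappa/\pi^2$, so that $\pi^2\alpha^2/8>\kappa\alpha>1$. We get $\delta_m(N)\geq m^{1-\kappa\alpha+o(1)}$, and we let $\alpha$ decrease to $8\kappa/\pi^2$.
\end{proof}

The threshold carries over to the finite ground sets of~\cite{BTA}. The discrete Fourier DPP on $\{1,\dots,n\}$ has kernel $QQ^*$, where $Q_{x,j}=n^{-1/2}\exp(2\pi\mathrm ixj/n)$ for $0\leq j<m$. For odd $m$, it is also the real DPP spanned by the first $m$ Laplacian eigenvectors of the $n$-cycle.

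\begin{corollary}
Suppose that $n/m^{3/2}\to\infty$, and draw $\lceil\kappa m\sqrt{\log m}\rceil$ items i.i.d.\ from the leverage scores of the discrete Fourier DPP. The optimal failure probability tends to $0$ if $\kappa>\pi/\sqrt8$, and to $1$ if $\kappa<\pi/\sqrt8$.
\end{corollary}

\begin{proof}
Round the points of $\T$ to the nearest multiple of $m/n$, and let $\tilde e_j$ be $e_j$ composed with this rounding. The discrete DPP is the rounding of $\DPP(\operatorname{span}\{\tilde e_0,\dots,\tilde e_{m-1}\})$, and the discrete pool is the rounding of $\Y$. The functions $\tilde e_j/\sqrt m$ are orthonormal, and the matrix $(\langle e_i,\tilde e_j\rangle/m)$ is diagonal, with entries $\sin(\pi j/n)/(\pi j/n)$. The two determinants whose squared moduli are the densities of the two DPPs on $\T$ thus have inner product
\[ \prod_{j=1}^{m-1}\frac{\sin(\pi j/n)}{\pi j/n}\geq1-\frac{m^3}{n^2} . \]
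Their $L^2$ distance, which bounds the total variation distance, tends to $0$. Rounding preserves inclusion, so the first claim follows from Theorem~\ref{thm:upper}. Rounding changes the largest gap by at most $m/n\leq1$, so the proof of Proposition~\ref{prop:lower} gives the second.
\end{proof}

If repulsiveness is measured by the size of the pool, as suggested in~\cite{BTA}, the Fourier DPP is less repulsive than stratified sampling by a factor of order $\sqrt{\log m}$. Its threshold is set by rare holes of the pool: by Proposition~\ref{prop:strat}, a suitably stratified pool of $o(m\sqrt{\log m})$ points is already enough.

Our result concerns the number of points only, and it is asymptotic. The coupling uses the density of $\nu$, which we do not know how to compute efficiently. Also, the sampler of~\cite{BTA} remains exact when conditioned on success, whereas our $\X$ is exact unconditionally. We do not know whether the constant $\pi/\sqrt8$ can be reached with that extra property, or in polynomial time, or by accepting and rejecting proposals as they arrive.

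It is also natural to ask whether holes set the exact threshold in higher dimension. For free fermions in dimension $d$, a hole of radius $R$ has log-probability of order $-R^{d+1}$~\cite{GLS}. This suggests a threshold of order $m(\log m)^{1/(d+1)}$, with a constant determined by the least likely hole of a given volume. We leave this open.

\begin{thebibliography}{99}

\bibitem{ALV} N.~Anari, Y.~P.~Liu and T.-D.~Vuong. Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. In \emph{FOCS}, 2022.

\bibitem{BTA} S.~Barthelm\'e, N.~Tremblay and P.-O.~Amblard. A faster sampler for discrete determinantal point processes. In \emph{AISTATS}, 2023. arXiv:2210.17358.

\bibitem{BB} G.~Ben Arous and P.~Bourgade. Extreme gaps between eigenvalues of random matrices. \emph{Ann. Probab.}, 41:2648--2681, 2013.

\bibitem{DIKZ} P.~Deift, A.~Its, I.~Krasovsky and X.~Zhou. The Widom--Dyson constant for the gap probability in random matrix theory. \emph{J. Comput. Appl. Math.}, 202:26--47, 2007. arXiv:math/0601535.

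\bibitem{DCV} M.~Derezi\'nski, D.~Calandriello and M.~Valko. Exact sampling of determinantal point processes with sublinear time preprocessing. In \emph{NeurIPS}, 2019.

\bibitem{DCMW} M.~Derezi\'nski, K.~L.~Clarkson, M.~W.~Mahoney and M.~K.~Warmuth. Minimax experimental design: bridging the gap between statistical and worst-case approaches to least squares regression. In \emph{COLT}, 2019.

\bibitem{DFGR} R.~Dwivedi, O.~N.~Feldheim, O.~Gurel-Gurevich and A.~Ramdas. The power of online thinning in reducing discrepancy. \emph{Probab. Theory Related Fields}, 174:103--131, 2019.

\bibitem{GLS} G.~Gouraud, P.~Le Doussal and G.~Schehr. Hole probability for noninteracting fermions in a $d$-dimensional trap. arXiv:2104.08574, 2021.

\bibitem{HKPV} J.~B.~Hough, M.~Krishnapur, Y.~Peres and B.~Vir\'ag. Determinantal processes and independence. \emph{Probab. Surv.}, 3:206--229, 2006.

\bibitem{Kov} O.~Kovrijkine. Some results related to the Logvinenko--Sereda theorem. \emph{Proc. Amer. Math. Soc.}, 129:3037--3047, 2001.

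\bibitem{LGD} C.~Launay, B.~Galerne and A.~Desolneux. Exact sampling of determinantal point processes without eigendecomposition. \emph{J. Appl. Probab.}, 57:1198--1221, 2020.

\bibitem{LMR} F.~Lavancier, J.~M{\o}ller and E.~Rubak. Determinantal point process models and statistical inference. \emph{J. R. Stat. Soc. B}, 77:853--877, 2015.

\bibitem{LR} F.~Lavancier and E.~Rubak. On simulation of continuous determinantal point processes. arXiv:2301.11081, 2023.

\bibitem{LS} R.~Lyons and J.~E.~Steif. Stationary determinantal processes: phase multiplicity, Bernoullicity, entropy, and domination. \emph{Duke Math. J.}, 120:515--575, 2003.

\bibitem{Str} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36:423--439, 1965.

\bibitem{Vil} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\end{document}
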